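\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\newcommand\FTD{\textsc{Feature-Tensor-Decomp}\xspace}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\mathcal{T}}
\def\H{\mathcal{H}}
\def\K{\mathcal{K}}
\newcommand\Os{O^{*}}
\newcommand\mypara[1]{\medskip\noindent{\textbf{#1}}}

\title{A Short Consistency Proof for Spectral Learning of Binomial HMMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantee of Zhang, Mukamel and Chaudhuri that \FTD learns a binomial hidden Markov model from polynomially many samples. Their proof imports a guarantee for tree-structured HMMs, which itself rests on the perturbation theory of the tensor power method. We give a short proof that uses neither. Symmetrization and whitening are handled by cancelling factors in approximate matrix identities, and the power method, including restarts and deflation, by a single induction. The proof also covers the least squares step of the algorithm and identifies its discretization bias exactly.
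\end{abstract}

\section{Introduction}

Bisulfite sequencing reports two counts at each position of a genome: how many reads cover it, and how many of them are methylated. A binomial hidden Markov model explains these counts through a chain of hidden states, each with its own methylation probability. Zhang, Mukamel and Chaudhuri~\cite{ZMC18} designed a spectral algorithm for this model, \FTD. Their main theorem says that it is consistent, with polynomial sample complexity.

Most of the proof of that theorem lies outside their paper. Recovery of the expected features and of the Markov chain is referred to the analysis of tree-structured HMMs in~\cite{ZSCC15}. This builds on the guarantee for the robust tensor power method~\cite[Theorem 5.1]{AGHKT14}, whose proof treats initialization, a slow and a fast phase of convergence, and the propagation of deflation errors through the iterations.

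We observe that much less is needed, because the theorem allows any fixed polynomial. Our first simplification is never to compare the empirical symmetrizing and whitening matrices with their population versions. We only check how they act on the true factors. The identity $QQ^\dagger Q=Q$ then replaces the perturbation theory of pseudoinverses, and no theorem on singular subspaces is required. Our second simplification is to treat deflation errors as arbitrary noise while the power method searches for a component. This gives a crude estimate. Once the estimate is near a component, each further iteration squares its error, and three iterations remove everything inherited from earlier rounds.

The resulting proof is self-contained. Beyond elementary probability and the singular value decomposition, it uses only the inequalities of McDiarmid, Weyl and Eckart--Young. We prove the consistency theorem under a weaker coverage condition than that of~\cite{ZMC18}, together with its finite-sample form. One bound in the printed finite-sample statement misses a factor $\sqrt m$, where $m$ is the number of states. Section~\ref{sec:theory} explains this, and shows how a small change to the estimator attains the bound as printed.

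\section{Preliminaries}

\subsection{The Generative Model}

The hidden states $h_t\in\{1,\dots,m\}$ form a Markov chain with $h_1\sim\pi$ and $T_{ij}=\P(h_{t+1}=i\mid h_t=j)$. The coverages $c_t$ are iid nonnegative integers, independent of the chain. Given all of these, the counts $\mu_t\sim\mathrm{Bin}(c_t,p_{h_t})$ are independent. Write $x_t=(c_t,\mu_t)$. The learner knows $m$ and receives $M$ independent copies of $(x_1,x_2,x_3)$. We put
\[
a=\E\frac1{c+2},\qquad q=\min_{i\ne j}|p_i-p_j|,\qquad \pi_{\min}=\min_i\pi_i,
\]
with $q=1$ when $m=1$.

\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. A matrix $X$ has columns $X^h$, pseudoinverse $X^\dagger$ and singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. Its SVD truncated to $m$ terms is $[X]_m$. For a third order tensor, $\T(V_1,V_2,V_3)$ is defined by linearity from
\[
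(z_1\otimes z_2\otimes z_3)(V_1,V_2,V_3)=V_1^\top z_1\otimes V_2^\top z_2\otimes V_3^\top z_3 .
\]
A hat on a moment denotes the corresponding sample average.

\subsection{Background: The Tensor Power Method}
\label{sec:tpm}

A \emph{power step} for a tensor $\K\in\R^{m\times m\times m}$ maps a unit vector $u$ to $\K(I,u,u)/\|\K(I,u,u)\|$, and leaves $u$ unchanged if the denominator is zero. The method of~\cite{AGHKT14} has parameters $L,N$ and performs $m$ rounds of the following.
\begin{itemize}
\item \textbf{Search.} Draw $L$ independent uniform unit vectors, and apply $N$ power steps to each.
\item \textbf{Select.} Keep the resulting vector $u$ for which $\K(u,u,u)$ is largest.
\item \textbf{Refine and deflate.} Apply $N$ more steps to obtain $\hat v$. Output $\hat v$ and $\hat\lambda=\K(\hat v,\hat v,\hat v)$, and subtract $\hat\lambda\hat v^{\otimes3}$ from $\K$.
\end{itemize}

\section{Algorithm}

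\subsection{Key Components}

It is convenient to describe the Beta Map of~\cite{ZMC18} through two auxiliary random variables. Given $x=(c,\mu)$ and a dimension $D$, let
\[
G\sim\mathrm{Beta}(\mu+1,c-\mu+1),\qquad Y=\lceil DG\rceil/D,\qquad \phi(x)_i=\P(Y=i/D\mid x)\quad(1\le i\le D).
\]
The expected feature matrix $C\in\R^{D\times m}$ has columns $C^h=\E[\phi(x)\mid h]$. Thus $C^h$ is the law of $Y$ in state $h$. The algorithm \FTD is as follows.

\begin{itemize}
\item \textbf{Step 1: Moments.} Estimate $a$, $P_{st}=\E[\phi(x_s)\phi(x_t)^\top]$ for $s\neq t$, and $\T=\E[\phi(x_1)\otimes\phi(x_2)\otimes\phi(x_3)]$ by sample averages.

\item \textbf{Step 2: Symmetrization and whitening.} Compute
\[
S_1=\hat P_{23}[\hat P_{13}]_m^\dagger,\qquad S_3=\hat P_{21}[\hat P_{31}]_m^\dagger,\qquad [S_3\hat P_{32}]_m=U\Sigma V^\top,\qquad W=U\Sigma^{-1/2},
\]
where $U\Sigma V^\top$ is an SVD with $\Sigma\in\R^{m\times m}$. Set $\H=\hat\T(S_1^\top W,W,S_3^\top W)$.

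\item \textbf{Step 3: Decomposition.} Run the tensor power method on $\H$, and set $\hat C^h=\hat\lambda_h(W^\top)^\dagger\hat v_h=\hat\lambda_hU\Sigma^{1/2}\hat v_h$.

\item \textbf{Step 4: Parameters.} Let $\hat H$ minimize $\|\hat P_{21}-\hat CZ\hat C^\top\|$ over the entrywise nonnegative $m\times m$ matrices $Z$ whose entries sum to one. With $\tau=(1/D,2/D,\dots,1)^\top$, return
\begin{equation}\label{eq:out}
\hat\pi=\hat H^\top\mathbf 1,\qquad \hat T=\hat H\diag(\hat\pi)^{-1},\qquad \hat p_h=\frac{\tau^\top\hat C^h-\hat a}{1-2\hat a}.
\end{equation}
\end{itemize}

Two points in this description need comment. First, we read the pseudoinverses in~\cite{ZMC18} as having rank $m$. The analysis on which that paper relies likewise reduces to $m$ dimensions before inverting~\cite[Algorithm 1]{ZSCC15}. Second, Equation (2) of~\cite{ZMC18} has an extra factor $1/D$ in front of $\tau^\top\hat C^h$. This is a misprint, since the columns of $C$ already sum to one, and their computation of the discretization error omits it.

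\subsection{Extension: Removing the Discretization Bias}

The estimate $\hat p_h$ uses the mean of $Y$ in place of that of $G$. We will see that its limiting bias is
\begin{equation}\label{eq:bias}
\beta_h=\frac{\E[Y-G\mid h]}{1-2a},\qquad\text{so that}\quad 0\le\beta_h\le\frac4D\quad\text{when }a\le\frac38 .
\end{equation}
One more moment removes the bias. Let $g(x)=\E[G\mid x]=(\mu+1)/(c+2)$ and $y=\E[g(x_2)\phi(x_1)]$. We define $\tilde p_h$ by the formula for $\hat p_h$, with $\hat\lambda_h\hat v_h^\top W^\top S_1\hat y$ in place of $\tau^\top\hat C^h$. This optional variant plays no part in the consistency theorem.

\section{Performance Guarantees}
\label{sec:theory}

We use the same rank condition as~\cite{ZMC18}.

\begin{assumption}[Feature Rank Condition]\label{as:rank}
Both $C$ and $T$ have rank $m$.
\end{assumption}

The condition on $C$ holds when the coverage is high and the grid is fine. Theorem 1 of~\cite{ZMC18} shows this for a fixed coverage $c\ge512/q^2$. The next statement allows random coverage, and applies in particular whenever $c\ge48/q^2$.

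\begin{theorem}\label{thm:rank}
If $q>0$, $a\le q^2/48$ and $D\ge4/q$, then $\sigma_m(C)\ge1/(2\sqrt D)$.
\end{theorem}

The main theorem, Theorem 2 of~\cite{ZMC18}, is the following.

\begin{theorem}[Statistical consistency]\label{thm:main}
Suppose that $T$ is invertible, $\pi_{\min}>0$, $q>0$ and $a\le q^2/48$. Let $\epsilon,\delta\in(0,1)$, and let
\[
D\ge\max\Big\{\frac4q,\frac{8\sqrt m}{\epsilon}\Big\},\qquad
M\ge\poly\Big(D,\frac1{\pi_{\min}},\frac1{\sigma_m(T)}\Big)\frac{\ln(2/\delta)}{\epsilon^2}.
\]
Run \FTD with $L,N$ as in~\eqref{eq:params} below. With probability at least $1-\delta$, after one relabeling of the states, each of $\|\hat p-p\|$, $\|\hat T-T\|$ and $\|\hat\pi-\pi\|$ is at most $\epsilon$.
\end{theorem}

Appendix~\ref{app:main} derives this from a finite-sample statement, Theorem~\ref{thm:formal}. Like Theorem 3 of~\cite{ZMC18}, that statement needs only Assumption~\ref{as:rank}, $\pi_{\min}>0$ and $a\le3/8$.

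\mypara{The factor $\sqrt m$.} Theorem 3 of~\cite{ZMC18} asserts $\|\hat p-p\|\le\epsilon$ already for $D=16/\epsilon$. Its proof bounds each coordinate by $\epsilon$, and passes to the Euclidean norm in its last line. For this $D$, our Theorem~\ref{thm:formal} gives the stated bounds for $\hat T$ and $\hat\pi$, the coordinatewise bound for $\hat p$, and the Euclidean bound for $\tilde p$.

The Euclidean bound for $\hat p$ itself can fail at this $D$. Fix a model as in Theorem~\ref{thm:main} with constant coverage and $m>1024$. In each state $G$ has a continuous density, so $D\,\E[Y-G\mid h]\to1/2$ as $D\to\infty$. For $D=16/\epsilon$ and small $\epsilon$, it follows that $\|\beta\|\ge(\sqrt m/32-o(1))\epsilon>\epsilon$. By Theorem~\ref{thm:formal}, $\hat p$ tends to $p+\beta$ in probability as $M$, $L$ and $N$ grow.

\section{Related Work}

The algorithm, the theorem and the moment identity behind $\hat p$ are due to~\cite{ZMC18}. So is the idea of proving Theorem~\ref{thm:rank} through nearly disjoint supports; we replace their two exponential tail bounds by one second moment. The reduction of an HMM to an orthogonal tensor is from~\cite{AGHKT14}, and our concentration argument is that of~\cite{HKZ12}.

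Perturbation bounds for symmetrization or whitening appear in~\cite{HK13,ZSCC15,ALA16} and in the monograph~\cite[Section 3.5]{JGKA19}. Working in the coordinates chosen by the empirical matrices is an idea found in~\cite{HKZ12,HK13}. Our comparison of two matrices through their squares is the classical argument for Lipschitz continuity of the matrix square root.

Lemma~\ref{lem:power} draws on three analyses. The squaring of coordinate ratios, and the insight that deflation errors are of lower order, come from~\cite{AGHKT14}. Wang and Anandkumar~\cite{WA16}, following work on the noisy matrix power method~\cite{HP14}, treat the two phases of convergence together. Closest to our argument, Mu, Hsu and Goldfarb~\cite{MHG15} locate a maximizer of the cubic form to square-root accuracy and then sharpen the estimate by its first order condition. They assume exact maximization, so their theorem does not cover the power method. These works give explicit noise thresholds, which Lemma~\ref{lem:power} does not match. Settling for an inverse polynomial threshold, which is all that the theorem of~\cite{ZMC18} requires, lets us dispense with their deflation lemmas.

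\appendix

\section{Sample Complexity: Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{theorem}[Finite-sample guarantee]\label{thm:formal}
There is an absolute constant $b$ with the following property. Suppose that Assumption~\ref{as:rank} holds, $\pi_{\min}>0$ and $a\le3/8$. For $\epsilon,\delta\in(0,1)$, put
\[
\kappa=\max\Big\{2,\,D,\,\frac1{\pi_{\min}},\,\frac1{\sigma_m(C)},\,\frac1{\sigma_m(T)}\Big\},\qquad \eta=\epsilon\kappa^{-b},
\]
and let
\begin{equation}\label{eq:params}
M\ge64\eta^{-2}\ln(2/\delta),\qquad L\ge2m\ln(2m/\delta),\qquad N\ge3\ln\big(m\ln(1/\eta)\big).
\end{equation}
With probability at least $1-\delta$, after one relabeling of the states, each of
\[
\|\hat C-C\|,\quad\|\hat T-T\|,\quad\|\hat\pi-\pi\|,\quad\|\hat p-p-\beta\|,\quad\|\tilde p-p\|
\]
is at most $\epsilon$.
\end{theorem}

Theorem~\ref{thm:main} follows by applying this with $\epsilon/2$. Indeed, Theorem~\ref{thm:rank} gives $1/\sigma_m(C)\le2\sqrt D$, and~\eqref{eq:bias} gives $\|\beta\|\le4\sqrt m/D\le\epsilon/2$.

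\mypara{Bookkeeping.} We write $X=\Os(t)$ if $\|X\|\le\kappa^{b'}t$ for an absolute constant $b'$ that does not depend on $b$, and $X\approx X'$ if $X-X'=\Os(\eta)$. Since $m\le D\le\kappa$, dimension factors are absorbed. Multiplication by an $\Os(1)$ factor preserves $\approx$. In particular, a factor that has an $\Os(1)$ inverse on the appropriate side can be cancelled.

The constant $b$ is chosen last. For fixed $\alpha>\alpha'$, a large enough $b$ turns a bound $\Os(\eta^\alpha)$ into the bound $\eta^{\alpha'}$. Our induction hypotheses contain no hidden constants, so only a fixed finite list of exponents $b'$ occurs.

\subsection{From Moments to an Orthogonal Tensor}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, all of $\hat P_{st},\hat\T,\hat a,\hat y$ are within $\eta$ of their expectations.
\end{lemma}

\begin{proof}
Stack the contributions of one sample to $\hat P_{12},\hat P_{13},\hat P_{23},\hat\T,\hat a,\hat y$ into a vector $\xi$. Each of the six blocks has norm at most one, so $\|\xi\|\le3$. The error $f=\|\bar\xi-\E\xi\|$ of the sample mean satisfies $\E f\le(\E f^2)^{1/2}\le3/\sqrt M$, and changing one sample moves it by at most $6/M$. McDiarmid's inequality gives $\P(f>\E f+t)\le e^{-Mt^2/18}$. So with probability at least $1-\delta/2$ we have $f\le(3+\sqrt{18\ln(2/\delta)})/\sqrt M\le\eta$.
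\end{proof}

From now on we fix a sample for which this event holds. Let $w=T\pi$ be the law of $h_2$, and put $\Lambda=\diag(w)$ and $\lambda_h=w_h^{-1/2}$. Since $w_h\ge\pi_{\min}\|T^\top e_h\|\ge\kappa^{-2}$, we have $1\le\lambda_h\le\kappa$. Let $F_t$ have columns $F_t^h=\sqrt{w_h}\,\E[\phi(x_t)\mid h_2=h]$, that is,
\[
F_1=C\diag(\pi)T^\top\Lambda^{-1/2},\qquad F_2=C\Lambda^{1/2},\qquad F_3=CT\Lambda^{1/2}.
\]
These formulas show that each $F_t$ is $\Os(1)$ and has an $\Os(1)$ left inverse. The three observations are independent given $h_2$, so
\begin{equation}\label{eq:factor}
P_{st}=F_sF_t^\top,\qquad \T=\sum_h\lambda_h\,F_1^h\otimes F_2^h\otimes F_3^h .
\end{equation}
We need one fact about truncation:
\begin{equation}\label{eq:trunc}
\text{if }X\approx F_sF_t^\top,\text{ then }[X]_m\approx F_sF_t^\top\text{ and }1/\sigma_m(X)=\Os(1).
\end{equation}
The first claim holds because $[X]_m$ is a nearest matrix to $X$ of rank at most $m$ (Eckart--Young). The second follows from Weyl's inequality $\sigma_m(X)\ge\sigma_m(F_sF_t^\top)-\|X-F_sF_t^\top\|$.

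\begin{lemma}\label{lem:white}
The matrices $S_1,S_3,\Sigma,W$ are $\Os(1)$. There is an orthonormal basis $v_1,\dots,v_m$ of $\R^m$ such that
\[
S_1F_1\approx F_2\approx S_3F_3,\qquad UU^\top F_2\approx F_2,\qquad W^\top F_2^h\approx v_h,\qquad \H\approx\sum_h\lambda_hv_h^{\otimes3}.
\]
\end{lemma}

\begin{proof}
\emph{Symmetrization.} Let $Q=[\hat P_{13}]_m$. By~\eqref{eq:trunc}, $Q\approx F_1F_3^\top$ and $Q^\dagger=\Os(1)$, so $S_1=\Os(1)$. The identity $QQ^\dagger Q=Q$ gives
\[
F_1(F_3^\top Q^\dagger F_1)F_3^\top\approx F_1F_3^\top .
\]
Cancelling the outer factors leaves $F_3^\top Q^\dagger F_1\approx I$. Hence $S_1F_1\approx F_2F_3^\top Q^\dagger F_1\approx F_2$. Exchanging the indices $1$ and $3$ gives $S_3=\Os(1)$ and $S_3F_3\approx F_2$.

\emph{Whitening.} Let $J=F_2F_2^\top$. We now have $S_3\hat P_{32}\approx J$, so~\eqref{eq:trunc} shows that $U\Sigma V^\top\approx J$ and that $\Sigma,\Sigma^{-1},W$ are $\Os(1)$. It follows that $UU^\top J\approx J$, and cancelling $F_2^\top$ gives $UU^\top F_2\approx F_2$. The positive semidefinite matrix $A=U^\top JU$ satisfies
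\[
A^2=U^\top J(UU^\top J)U\approx U^\top JJ^\top U\approx\Sigma^2 .
\]
If $z$ is a unit eigenvector of $A-\Sigma$ with eigenvalue $t$, then
\[
z^\top(A^2-\Sigma^2)z=z^\top\big(A(A-\Sigma)+(A-\Sigma)\Sigma\big)z=t\,z^\top(A+\Sigma)z .
\]
Thus $|t|\le\|A^2-\Sigma^2\|/\sigma_m(\Sigma)$, and $A\approx\Sigma$. The square matrix $B=W^\top F_2$ therefore has $BB^\top=\Sigma^{-1/2}A\Sigma^{-1/2}\approx I$, so its singular values are $\approx1$. Replacing them by $1$ gives an orthogonal matrix $\approx B$. Let $v_1,\dots,v_m$ be its columns. Finally, by~\eqref{eq:factor},
\[
\H\approx\sum_h\lambda_h\,W^\top S_1F_1^h\otimes W^\top F_2^h\otimes W^\top S_3F_3^h\approx\sum_h\lambda_hv_h^{\otimes3}.\qedhere
\]
\end{proof}

\subsection{Decomposing the Tensor}

The next lemma does not require $\H$ to be symmetric.

\begin{lemma}\label{lem:power}
Let $\H\approx\sum_i\lambda_iv_i^{\otimes3}$, where the $v_i$ form an orthonormal basis of $\R^m$ and $1\le\lambda_i\le\kappa$. Let $L,N$ satisfy~\eqref{eq:params}. With probability at least $1-\delta/2$, the output of the tensor power method can be labeled so that $\hat v_i\approx v_i$ and $\hat\lambda_i\approx\lambda_i$ for all $i$.
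\end{lemma}

\begin{proof}
By an orthogonal change of coordinates, assume $v_i=e_i$. Put $\rho=\sqrt\eta$. Our induction hypothesis at the start of a round is that the pairs found so far can be labeled by the complement of a set $R\subseteq\{1,\dots,m\}$, with
\begin{equation}\label{eq:ind}
\|\hat v_i-e_i\|\le\rho,\qquad|\hat\lambda_i-\lambda_i|\le\rho\qquad(i\notin R).
\end{equation}
The current tensor $\K=\H-\sum_{i\notin R}\hat\lambda_i\hat v_i^{\otimes3}$ then satisfies
\[
\theta:=\Big\|\K-\sum_{i\in R}\lambda_ie_i^{\otimes3}\Big\|=\Os(\rho).
\]
Choose $k\in R$ with $\lambda_k$ largest.

\emph{Search.} Let $r(u)=\max_{i\ne k}|u_i|/|u_k|$ (zero if $m=1$) and $s=1-\frac1{2m}$. A uniform unit vector is a normalized standard Gaussian vector $\zeta$. The distribution function $\Psi$ of $|\zeta_k|$ is concave on $[0,\infty)$ with $\Psi(0)=0$, and $\Psi(|\zeta_k|)$ is uniform on $[0,1]$. Therefore
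\[
\P(r(\zeta)\le s)=\E\big[\Psi(s|\zeta_k|)^{m-1}\big]\ge s^{m-1}\,\E\big[\Psi(|\zeta_k|)^{m-1}\big]=\frac{s^{m-1}}m\ge\frac1{2m}.
\]
So, except with probability $e^{-L/(2m)}\le\delta/(2m)$, some starting vector has $r\le s$.

Suppose a unit vector $u$ has $r=r(u)\le s$, and let $z=\K(I,u,u)$. Then $z_k\ge\lambda_ku_k^2-\theta$, and $|z_i|\le\lambda_ku_i^2+\theta$ for $i\ne k$. Also $\lambda_ku_k^2\ge1/m$, and we may assume $16m^2\theta\le1/2$. Hence $z_k>0$ and
\[
r(z)\le\frac{r^2+m\theta}{1-m\theta}\le r^2+4m\theta
\le\Big(1-\frac1{4m}\Big)r^{3/2}+\frac1{4m}\,16m^2\theta
\le\max\{r^{3/2},16m^2\theta\}\le s .
\]
After $N$ steps, $r\le\max\{s^{(3/2)^N},16m^2\theta\}$. This is $\Os(\rho)$, because $(3/2)^N\ge2m\ln(1/\rho)$. That run therefore ends at $e_k+\Os(\rho)$.

\emph{Select.} The selected vector $u$ scores at least as well as that run, so
\[
\lambda_k-\Os(\rho)\le\sum_{i\in R}\lambda_iu_i^3\le\lambda_k\max_{i\in R}\max\{u_i,0\}.
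\]
Thus $u_j\ge1-\Os(\rho)$ for some $j\in R$, and $\|u-e_j\|=\sqrt{2-2u_j}=\Os(\rho^{1/2})\le\rho^{1/3}$.

\emph{Refine.} Let $u$ be any unit vector with $d=\|u-e_j\|\le\rho^{1/3}$. Then $|u_i|\le d$ for $i\ne j$, and $|\hat v_i^\top u|\le d+\rho$ for $i\notin R$ by~\eqref{eq:ind}. Going back to the definition of $\K$, we get
\begin{equation}\label{eq:local}
\K(I,u,u)=\sum_{i=1}^m\lambda_iu_i^2e_i-\sum_{i\notin R}\hat\lambda_i(\hat v_i^\top u)^2\hat v_i+\Os(\eta)
=\lambda_ju_j^2e_j+\Os(d^2+\rho^2).
\end{equation}
As $\lambda_ju_j^2\ge1/2$, a power step replaces $d$ by $\Os(d^2+\rho^2)$, which is again at most $\rho^{1/3}$. So all further iterates stay within $\rho^{1/3}$ of $e_j$. We have $N\ge3$ for large $b$, and the last three steps bring the distance down to $\Os(\rho^{2/3})$, $\Os(\rho^{4/3})$ and $\Os(\rho^2)$ in turn.

Give the new pair the label $j$. We have shown $\hat v_j\approx e_j$. Taking $u=\hat v_j$ in~\eqref{eq:local} and forming the inner product with $\hat v_j$ gives $\hat\lambda_j\approx\lambda_j$. Both errors are $\Os(\rho^2)\le\rho$, which restores~\eqref{eq:ind} for $R\setminus\{j\}$. Earlier rounds entered only through~\eqref{eq:ind}, so the hidden exponents are the same in every round. A union bound over the $m$ rounds finishes the proof.
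\end{proof}

\subsection{Putting It Together}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
The conclusions of Lemmas~\ref{lem:conc}--\ref{lem:power} hold together with probability at least $1-\delta$. Label the output as in Lemma~\ref{lem:power}; Step 4 commutes with relabeling.

\emph{Expected features.} We have
\[
\hat C^h\approx\lambda_hU\Sigma^{1/2}W^\top F_2^h=\lambda_hUU^\top F_2^h\approx\lambda_hF_2^h=C^h .
\]

\emph{The Markov chain.} The matrix $H=T\diag(\pi)$ is feasible in Step 4 and satisfies $P_{21}=CHC^\top$. Its residual is thus $\Os(\eta)$, and so is that of the minimizer $\hat H$. Since $\|\hat H\|\le1$,
\[
C\hat HC^\top\approx\hat C\hat H\hat C^\top\approx\hat P_{21}\approx CHC^\top .
\]
Cancelling $C$ and $C^\top$ gives $\hat H\approx H$, and so $\hat\pi\approx\pi$. In particular, every $\hat\pi_i\ge1/(2\kappa)$, whence $\hat T\approx T$.

\emph{Binomial probabilities.} Since the coverage is independent of the state,
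\[
\gamma_h:=\E[G\mid h]=\E\frac{cp_h+1}{c+2}=a+(1-2a)p_h .
\]
Now $\tau^\top\hat C^h\approx\E[Y\mid h]=a+(1-2a)(p_h+\beta_h)$. As $\hat a\approx a$ and $1-2a\ge1/4$, formula~\eqref{eq:out} gives $\hat p\approx p+\beta$. For the variant $\tilde p$, conditioning on $h_2$ gives $y=\sum_h(\gamma_h/\lambda_h)F_1^h$. So $W^\top S_1\hat y\approx\sum_h(\gamma_h/\lambda_h)v_h$, and $\hat\lambda_h\hat v_h^\top W^\top S_1\hat y\approx\gamma_h$. Thus $\tilde p\approx p$.

All five errors are $\Os(\eta)=\Os(\epsilon\kappa^{-b})$, which is at most $\epsilon$ for a large enough absolute constant $b$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}

\begin{proof}
Fix a state $h$. Given $(c,\mu)$, the variable $G$ has mean $(\mu+1)/(c+2)$ and variance at most $1/(4(c+3))$. Hence
\[
\E[(G-p_h)^2\mid c,h]\le\frac1{4(c+3)}+\frac{cp_h(1-p_h)+(1-2p_h)^2}{(c+2)^2}\le\frac3{4(c+2)} .
\]
Averaging over $c$ and applying Markov's inequality, we get $\P(|G-p_h|>q/4\mid h)\le12a/q^2\le1/4$. Since $|Y-G|<1/D\le q/4$, the probability vector $C^h$ puts mass at least $3/4$ on $I_h=\{i:|i/D-p_h|<q/2\}$. These sets are disjoint.

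Given $z\in\R^m$, define $u\in[-1,1]^D$ to equal $\mathrm{sign}(z_h)$ on each $I_h$ and zero elsewhere. Then $z_h\,u^\top C^h\ge(\frac34-\frac14)|z_h|$ for every $h$. Summing over $h$ gives
\[
\sqrt D\,\|Cz\|\ge u^\top Cz\ge\frac12\sum_h|z_h|\ge\frac12\|z\|.\qedhere
\]
\end{proof}

\end{document}
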